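\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,parskip}
\usepackage[letterpaper,margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\na}{\mathrm{na}}
\newcommand{\ad}{\mathrm{ad}}
\newcommand{\Z}{\mathbb{Z}}

\title{Scheduling jobs with a processing time oracle takes three phases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the problem of minimizing the total completion time of $n$ jobs on one machine when each job has a hidden length, $p$ or $p+x$, that can be revealed by a test of unit duration. Dufoss\'e, D\"urr, Nadal, Trystram and V\'asquez conjectured that the optimal competitive ratio is attained by a two-phase strategy, which performs all of its tests before executing any untested job. We disprove this conjecture for both adaptive and nonadaptive strategies. We then determine the optimal deterministic ratio in closed form, up to $O(1/n)$, for all $p$ and $x$. It is attained by a nonadaptive strategy with three phases: execute, test, execute. For large $n$, the conjecture fails when $x>2$ and $p$ exceeds an explicit threshold. It holds for all other parameters, except possibly on two boundary curves. For every $n$, we also find the exact form of an optimal nonadaptive strategy. Our analysis builds on the decomposition of regret into learning delays and inversions that Lee and Vojnovic used for scheduling with unknown holding costs.
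\end{abstract}

\section{Introduction}

We consider the following scheduling problem. A machine has to process a batch of jobs, each of which is either short or long. The jobs look alike, but the scheduler may spend one unit of machine time on a test that tells the length of a job. A test makes it possible to move a long job to the end of the schedule, and it delays every job that is still waiting. The goal is a total completion time close to that of a scheduler who knows all lengths.

This model was introduced by Dufoss\'e et al.~\cite{oracle}. It describes situations in which diagnosis and service compete for one resource, as when a processor runs a predictor of running times, or a physician both triages and treats patients. In such situations it seems natural to gather information first, since early information benefits more jobs. Conjecture~1 of~\cite{oracle} makes this precise. It asserts that for all parameter values some optimal strategy is \emph{two-phase}: it tests a number of jobs and then executes the others untested. The conjecture covers both nonadaptive strategies and strategies that react to what they observe, and it was supported by computer experiments.

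We approach the conjecture through an idea of Lee and Vojnovic~\cite{lv}, who studied jobs with known lengths and unknown mean holding costs. They split the regret of a schedule into two parts. One is the time spent on learning, charged once to each job that waits for it. The other is a penalty for each pair of jobs completed in the wrong order. They balance the two parts by choosing the \emph{length} of a learning phase. We balance the same two parts by also choosing its \emph{position}. Learning is cheaper when fewer jobs are waiting, and we show that it can pay to complete a constant fraction of the jobs blindly before the first test.

\subsection*{Related work}

With known lengths, it is optimal to serve short jobs first~\cite{smith}. Levi, Magnanti and Shaposhnik~\cite{levi} studied scheduling with testing for jobs drawn from a known distribution. In that setting an optimal policy tests up to some time and never afterwards. D\"urr et al.~\cite{durr} introduced an adversarial model in which a test may shorten a job. Later work on testing models includes~\cite{dogeas,buld,rozhon}.

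The closest work is~\cite{oracle}. It computes the best two-phase strategy in time $O(n^2)$ in the nonadaptive model and $O(n^3)$ in the adaptive model. It also gives the limiting ratio of nonadaptive two-phase strategies in closed form \cite[Theorem~2]{oracle}. These results describe optimal strategies only if the conjecture is true, and we know of no earlier proof or disproof. We borrow from~\cite{oracle} the notion of the rank of a test and the device of linearizing the ratio. Our Lemma~\ref{lem:word} extends their description of worst-case inputs from two-phase strategies to all nonadaptive ones.

The regret decomposition that we adapt is in \cite[Appendix~B]{lv}. Pairwise accounting of completion times goes back at least to~\cite{mpt}, and weighted inversions serve as a prediction error in~\cite{lm}.

\subsection*{Summary of contributions}

In Section~\ref{sec:main} we give a counterexample with $18$ jobs that refutes the conjecture in both models and can be checked by hand. We then show that a nonadaptive \emph{execute-test-execute} rule is optimal up to $O(1/n)$ among all deterministic strategies, and we give its ratio in closed form. In particular, adaptivity has no value in the limit. The limiting ratio is strictly smaller than that of two-phase strategies exactly when
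\begin{equation}\label{eq:p0}
x>2\quad\text{and}\quad p>p_0(x):=\frac{(2x-1)\,\bigl(x(x-1)^2+1\bigr)}{(x+1)(x-2)}.
\end{equation}
We also prove two exact results. For every $n$, some optimal nonadaptive strategy has one block of tests, interrupted by at most one untested job. For large $n$, two-phase strategies are exactly optimal in both models outside the region~\eqref{eq:p0}, except possibly on two curves.

In Section~\ref{sec:extensions} we compute optimal adaptive strategies in polynomial time, treat absolute regret, and allow arbitrary handling of tested jobs. Proofs not given in the main text are in the appendix.

\section{Problem formulation}\label{sec:problem}

We use the model of \cite[Section~3]{oracle}. There are $n$ jobs, each either \emph{short}, of length $p$, or \emph{long}, of length $p+x$. The numbers $n$ and $p,x>0$ are known. The jobs are handled in a fixed order, and each receives one of two actions. Action $\E$ executes the job untested. Action $\T$ tests the job, which takes one time unit. A tested short job is executed at once, and a tested long job is executed at the end of the schedule. Section~\ref{sec:convention} removes this last convention.

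A \emph{nonadaptive} strategy is a word in $\{\T,\E\}^n$. An \emph{adaptive} strategy chooses each action as a function of the lengths of the earlier jobs. A strategy is \emph{two-phase} if, on every input, no $\T$ follows an $\E$. All strategies are deterministic.

If $\ell$ jobs are long, the minimum total completion time with known lengths is
\[
\OPT(\ell)=\frac{p\,n(n+1)}{2}+\frac{x\,\ell(\ell+1)}{2}.
\]
The \emph{regret} $R$ of a strategy on an input is its total completion time minus $\OPT(\ell)$. Its \emph{relative regret} is the maximum of $R/\OPT(\ell)$ over all inputs, which is its competitive ratio minus one.

Let $\rho_n^{\na}$ and $\rho_n^{\ad}$ be the least relative regrets of nonadaptive and adaptive strategies. Let $\bar\rho_n^{\na}$ and $\bar\rho_n^{\ad}$ be the corresponding minima over two-phase strategies. The conjecture states that
\[
\rho_n^{\na}=\bar\rho_n^{\na}\quad\text{and}\quad\rho_n^{\ad}=\bar\rho_n^{\ad}\qquad\text{for all }n,p,x.
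\]
In asymptotic statements, $p$ and $x$ are fixed and $n$ grows.

\section{Strategies and regret bounds}\label{sec:main}

We first discuss the two concepts behind our strategies. Section~\ref{sec:upper} then gives the upper bound, Section~\ref{sec:lower} the matching lower bound, and Section~\ref{sec:refined} the exact results.

\paragraph{Delays and inversions} The \emph{rank} of a test is the number of jobs that are unfinished when it starts. An \emph{inversion} is a pair of a long job and a short job in which the long job is completed first. Lemma~\ref{lem:basic} shows that
\begin{equation}\label{eq:decomp}
R=(\text{sum of the ranks of all tests})+x\cdot(\text{number of inversions}).
\end{equation}
Consider the word $\E^k\T^a\E^{n-k-a}$ on an input in which $c$ tested jobs are short and $b$ untested jobs are long. Lemma~\ref{lem:word} deduces from~\eqref{eq:decomp} that
\begin{equation}\label{eq:three}
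R\le a(n-k)-\binom c2+xkc+xb(n-a-b).
\end{equation}

\paragraph{Executing before learning} Moving one untested job in front of the tests lowers the rank of every test, which saves $a$. In return, the job may be inverted with each of the $c$ tested short jobs. The adversary cannot make $c$ large for free, because tested short jobs leave the system and lower the ranks of later tests. This is the term $-\binom c2$ in~\eqref{eq:three}. The net gain $xc-\binom c2$ of the adversary is bounded in terms of $x$, whereas the saving $a$ can grow with $n$.

\begin{proposition}\label{prop:example}
Let $n=18$, $x=3$ and $p>645$. The word $\E\,\T^7\E^{10}$ has a smaller competitive ratio than every two-phase strategy, adaptive or not. Hence the conjecture is false in both models.
\end{proposition}
\begin{proof}
By~\eqref{eq:three}, the regret of this word on any input is at most
\[
7\cdot17+\max_{c}\Bigl\{3c-\binom c2\Bigr\}+\max_b 3b(11-b)=119+6+90=215.
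\]
Against a two-phase strategy, let every tested job be long. If $m$ jobs remain when the tests stop, let the first $\lfloor m/2\rfloor$ of them be long and the others short. By~\eqref{eq:decomp}, the regret is
\[
18(18-m)+3\lfloor m^2/4\rfloor=216+3\lfloor (m-12)^2/4\rfloor\ge216.
\]
Finally, $171p\le\OPT(\ell)\le171(p+3)$ for all $\ell$, and $215/p<216/(p+3)$.
\end{proof}

\subsection{Execute-test-execute rule}\label{sec:upper}

We divide the parameters into three regions, with $p_0$ as in~\eqref{eq:p0}:
\[
\text{I: } p(x-2)\le1,\qquad \text{II: } x>2,\ \tfrac1{x-2}<p\le p_0(x),\qquad \text{III: } x>2,\ p>p_0(x).
\]
Let $s=2x^2-2x-1$ and $h=p(x^3-2)+x^2(x-2)^2$. Define $\rho^*$ to be $\rho_1$, $\rho_2$ and $\rho_3$ in Regions I, II and III respectively, where
\begin{gather*}
\rho_1=\sqrt{1+\frac xp}-1,\qquad
\rho_2=\frac{x^2-px-1+\sqrt{(1+px-x^2)^2+8px^2(x-1)}}{2px^2},\\
\rho_3=\frac{\sqrt{h^2+4pxs^2}-h}{2ps}.
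\end{gather*}
The values $1+\rho_1$ and $1+\rho_2$ are the two-phase ratios found in~\cite{oracle}. For $r\ge0$ we write
\begin{equation}\label{eq:consts}
D=x(1+rx),\qquad \alpha=r\bigl(x(x-1)^2+1\bigr)-(x-2),\qquad \beta=x^3-2+rs.
\end{equation}

The \emph{execute-test-execute rule} is the word $\E^k\T^a\E^{n-k-a}$ with the following phase lengths. In Region I, $k=a=0$. In Regions II and III, we take $r=\rho^*$ and
\begin{equation}\label{eq:lengths}
k=\Bigl\lfloor\frac{\max\{0,-\alpha\}}{\beta}\,n\Bigr\rfloor,\qquad
a=\Bigl\lfloor\frac{\bigl(x-2+r(x^2-x-1)\bigr)n+\bigl(2+r(1+2x-x^2)\bigr)k}{D}\Bigr\rfloor .
\end{equation}
The first phase is empty in Region II and contains $\Theta(n)$ jobs in Region III.

\begin{theorem}\label{thm:upper}
For all $p,x>0$, the relative regret of the execute-test-execute rule is at most $\rho^*+O(1/n)$.
\end{theorem}

To prove this, we subtract $r\,\OPT(\ell)$ from the bound~\eqref{eq:three}. The result is a concave quadratic function of the choices of the adversary. For each $k$ we find the best number of tests, and the resulting value depends on $k$ through the term $(\alpha nk+\beta k^2/2)/D$, up to $O(n)$. Thus the sign of $\alpha$ decides whether a first phase is useful.

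\subsection{Regret lower bound}\label{sec:lower}

The next theorem shows that neither adaptivity nor further interleaving of tests and executions improves the limit.

\begin{theorem}\label{thm:lower}
For all $p,x>0$, every adaptive strategy has relative regret at least $\rho^*-O(1/n)$. Consequently,
\[
\rho_n^{\na}=\rho^*+O(1/n)\quad\text{and}\quad\rho_n^{\ad}=\rho^*+O(1/n).
\]
In Regions II and III, both $\bar\rho_n^{\na}$ and $\bar\rho_n^{\ad}$ equal $\rho_2+O(1/n)$. In Region III we have $\rho_2>\rho_3$, so the conjecture fails there in both models for all sufficiently large $n$.
\end{theorem}

The adversary also works in three stages. It first makes every job long, which keeps the tests expensive. It then makes tested jobs short and untested jobs long, so that tests do not prevent any inversion. Finally, it makes every job short. The main point is the rule that ends the first stage. Each untested execution brings that moment forward by a fixed amount, chosen so that the adversary stops at its optimal number of tested long jobs whatever the strategy has done so far.

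For example, $p_0(3)=65/4$. For $x=3$ and $p=50$ we get $\rho_2\approx0.02602$ and $\rho_3\approx0.02592$. The improvement is numerically small, although it amounts to $\Theta(n^2)$ in total completion time.

\subsection{Refined strategy}\label{sec:refined}

For exact optimality at a given $n$, we let the length of the first phase be fractional, in the sense that one untested job may sit inside the block of tests.

\begin{theorem}\label{thm:structure}
For all $n,p,x$, some optimal nonadaptive strategy has the form
\[
\E^{k}\,\T^{a_1}\,\E^{j}\,\T^{a_2}\,\E^{k'}\qquad\text{with } j\in\{0,1\}\text{ and }k,a_1,a_2,k'\ge0.
\]
It can be found with $O(n^5)$ arithmetic operations.
\end{theorem}

The proof equalizes the numbers of untested jobs that precede the different tests. This is not valid for an arbitrary word, because the number of inversions is a concave function of these numbers. An exchange argument shows that it is valid for an optimal word with the fewest tests.

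Our last theorem shows which part of the conjecture is true.

\begin{theorem}\label{thm:exact}
Suppose that $p(x-2)<1$, or that $x>2$ and $1/(x-2)<p<p_0(x)$. Then $\rho_n^{\na}=\bar\rho_n^{\na}$ and $\rho_n^{\ad}=\bar\rho_n^{\ad}$ for all sufficiently large $n$.
\end{theorem}

In the second case, a single early execution costs $\Omega(n)$ against our adversary, while all rounding errors can be kept within $O(1)$.

\section{Extensions}\label{sec:extensions}

\subsection{Computing an optimal adaptive strategy}

The decomposition~\eqref{eq:decomp} gives a dynamic program that needs no assumption on the form of the strategy.

\begin{proposition}
An optimal adaptive strategy can be computed with $O(n^5\log n)$ arithmetic operations.
\end{proposition}
\begin{proof}
Suppose that $f$ jobs remain to be handled, $d$ tested long jobs are waiting, and $k$ long jobs have been executed. A test then has rank $f+d$, and a short job creates $k$ inversions. Put $W(0,d,k)=-r\,\OPT(d+k)$ and
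\begin{align*}
W(f,d,k)=\min\Bigl\{&f+d+\max\{W(f-1,d+1,k),\ xk+W(f-1,d,k)\},\\
&\max\{W(f-1,d,k+1),\ xk+W(f-1,d,k)\}\Bigr\}.
\end{align*}
By backward induction, $W(n,0,0)$ is the minimax value of $R-r\,\OPT(\ell)$. So we can decide whether $\rho_n^{\ad}\le r$, and find a strategy that certifies it, in $O(n^3)$ operations. The number $\rho_n^{\ad}$ is of the form $(i+xj)/\OPT(\ell)$ with integers $0\le i,j\le n^2$ and $0\le\ell\le n$. We sort these candidates and use binary search.
\end{proof}

\subsection{Absolute regret}

The case $r=0$ of Proposition~\ref{prop:value} determines the least worst-case regret in both models. Up to $O(n)$, it equals
\[
\frac x4\,n^2\quad\text{if }x\le2,\qquad\qquad \frac{x(2x^2-2x-1)}{2(x^3-2)}\,n^2\quad\text{if }x>2.
\]
For $x>2$, the best two-phase strategy has regret $(1-1/x)n^2+O(n)$. When $x=3$, an asymptotically optimal strategy executes $4\%$ of the jobs, tests the next $36\%$, and executes the rest. It lowers the leading coefficient from $2/3$ to $33/50$.

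\subsection{Arbitrary handling of tested jobs}\label{sec:convention}

The convention on tested jobs in Section~\ref{sec:problem} is justified in \cite[Lemma~2]{oracle} under the assumption that the conjecture holds. Our asymptotic results do not depend on it.

\begin{proposition}\label{prop:convention}
Theorem~\ref{thm:lower} remains true if strategies, including two-phase strategies, may execute tested jobs at any time.
\end{proposition}

\section{Conclusion and future work}

Against a worst-case input, it is not always best to do the tests first. Three phases are needed in Region III, and three phases always suffice to attain the optimal limiting ratio.

Some questions remain. On the curves $p=1/(x-2)$ and $p=p_0(x)$, we have shown only that two-phase strategies are optimal up to $O(1/n)$. We have not determined the smallest $n$ for which the conjecture fails. It would also be interesting to know whether three phases suffice when the lengths range over the whole interval $[p,p+x]$.

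\appendix

\section{A decomposition of the regret}

The first lemma is the counterpart of the representation in \cite[Appendix~B]{lv}. Tests take the place of the time spent on preempted jobs.

\begin{lemma}\label{lem:basic}
Identity~\eqref{eq:decomp} holds for every sequence of tests and executions without idle time.
\end{lemma}
\begin{proof}
A test adds one to the completion time of each unfinished job. The executions contribute the sum of all lengths and, for each pair of jobs, the length of the one executed first. In $\OPT$, each pair contributes its smaller length. The difference is $x$ for an inversion and $0$ for any other pair.
\end{proof}

A word with $a$ tests and $m=n-a$ untested jobs is described by integers $0\le z_1\le\dots\le z_a\le m$, where $z_i$ is the number of letters $\E$ before the $i$th letter $\T$.

\begin{lemma}\label{lem:word}
Let $0\le d\le a$ and $0\le b\le m$. Over the inputs in which $d$ tested jobs and $b$ untested jobs are long, the maximum regret of the word is
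\begin{equation}\label{eq:word}
R_z(d,b)=\sum_{i=1}^a(n-z_i)-\binom{a-d}2+xb(m-b)+x\sum_{i=d+1}^a\min\{z_i,b\}.
\end{equation}
\end{lemma}
\begin{proof}
The rank of the $i$th test is $n-z_i$ minus the number of earlier tests that found a short job. These numbers add up to at least $\binom{a-d}2$. The long job of an inversion is untested, because tested long jobs come last. There are at most $b(m-b)$ inversions between untested jobs. If the $i$th tested job is short, it lies in at most $\min\{z_i,b\}$ inversions, and this bound is nondecreasing in $i$. All these estimates are tight when the long jobs are the first $d$ tested ones and the first $b$ untested ones.
\end{proof}

Taking $z_i=k$ for all $i$ and using $\min\{k,b\}\le k$ gives~\eqref{eq:three}.

\section{The payoff function}\label{app:payoff}

Fix $r\ge0$. The \emph{payoff} of a strategy on an input is $R-r\,\OPT(\ell)$. A strategy has relative regret at most $r$ if and only if its payoff is nonpositive on every input. For real $k,a,d,b$, write $c=a-d$ and $\ell=d+b$, and define
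\[
P(k,a;d,b)=a(n-k)-\frac{c(c-1)}2+xkc+xb(n-a-b)-r\,\OPT(\ell).
\]
By~\eqref{eq:three}, the word $\E^k\T^a\E^{n-k-a}$ has payoff at most $P(k,a;d,b)$ when $d$ tested jobs and $b$ untested jobs are long. The function $P$ is a concave quadratic in $b$ with second derivative $-x(2+r)$. Hence its maxima over $b\in\Z$ and over $b\in\mathbb R$ differ by at most $x(2+r)/8$.

For the rest of this section we assume $0\le r<x-2$. All constants are uniform when $r$ ranges over a compact subset of $[0,x-2)$. In addition to~\eqref{eq:consts}, let $\kappa=x^2-2+r(x^2-x-1)$. Note that $\beta,\kappa>0$. Define
\begin{gather*}
c(k)=\frac{rx(x-1)n+x(x+r)k}{D},\qquad d(k)=\frac{(x-2-r)n-\kappa k}{D},\\
b(k)=\frac{(1+r)n+\bigl(r(x^2-x-1)-1\bigr)k}{D},
\end{gather*}
and put $a(k)=c(k)+d(k)$ and $\ell(k)=d(k)+b(k)$. The number of tests in~\eqref{eq:lengths} is $\lfloor a(k)\rfloor$. Substitution gives
\begin{equation}\label{eq:ids}
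\ell(k)=\frac{(x-1)\bigl(n-(x+1)k\bigr)}{D},\qquad c(k)=xk+rx\,\ell(k),\qquad b(k)+r\ell(k)=\frac{n-k}x.
\end{equation}

\begin{lemma}\label{lem:expand}
Let $u=a-a(k)$, $v=d-d(k)$ and $w=b-b(k)$. Then
\begin{equation}\label{eq:expand}
P(k,a;d,b)=M+L(k)+\frac{xk}2+Q(u,v,w),
\end{equation}
where
\begin{gather*}
M=\frac{(x-1)\bigl(2+r(x+1)\bigr)}{2D}\,n^2-\frac{rp\,n(n+1)}2,\qquad L(k)=\frac{\alpha nk+\beta k^2/2}{D},\\
Q(u,v,w)=-\frac{(u-v)^2}2-xuw-xw^2-\frac{rx(v+w)^2}2+\frac{u-v-rx(v+w)}2.
\end{gather*}
Moreover,
\begin{equation}\label{eq:slope}
(x-1)c(k)-d(k)=\frac{\alpha n+\beta k}{D}\qquad\text{and}\qquad n-a(k)=2b(k)+r\ell(k).
\end{equation}
\end{lemma}
\begin{proof}
We have $P=G+(c-rx\ell)/2-rp\,n(n+1)/2$, where
\[
G=a(n-k)-\frac{c^2}2+xkc+xb(n-a-b)-\frac{rx\ell^2}2.
\]
With $k,a,d,b$ as the independent variables,
\begin{align*}
\partial_aG&=n-k-c+xk-xb,&\partial_dG&=c-xk-rx\ell,\\
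\partial_bG&=x(n-a-2b-r\ell),&\partial_kG&=(x-1)c-d.
\end{align*}
By~\eqref{eq:ids}, the first three derivatives vanish at $(a(k),d(k),b(k))$. This includes the second identity in~\eqref{eq:slope}. The first identity follows by substitution.

Let $F(k)$ be the value of $G$ at this stationary point. Then $F'(k)=(x-1)c(k)-d(k)$, so $F(k)=F(0)+L(k)$. Since $G$ is homogeneous of degree two in $(n,k,a,d,b)$, Euler's identity at $k=0$ gives
\[
2F(0)=n\,\partial_nG=n\bigl(a(0)+xb(0)\bigr)=\frac{(x-1)\bigl(2+r(x+1)\bigr)}{D}\,n^2.
\]
The difference $G-F(k)$ is the second-order part of $G$ evaluated at $(u,v,w)$, which gives the first four terms of $Q$. Finally, $c-rx\ell=xk+u-v-rx(v+w)$ by~\eqref{eq:ids}.
\end{proof}

\begin{lemma}\label{lem:Q}
There is a constant $\gamma>0$ for which the following statements hold.
\begin{enumerate}
\item[(a)] $Q(u,v,w)\le O(1+u^2)-\gamma(v^2+w^2)$.
\item[(b)] If $d=d(k)+O(1)$ and $k\ge0$, then $\max_{b\in\Z}P(k,a;d,b)\ge M+L(k)+\gamma\,(a-a(k))^2-O(1)$.
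\item[(c)] If $k\ge0$ and $d(k)>0$, then $0<a(k)<n-k$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) We have $Q\le-v^2/2-xw^2+O\bigl((1+|u|)(1+|v|+|w|)\bigr)$. The claim follows from the inequality of arithmetic and geometric means.

(b) For $v=O(1)$ and $w=-u/(2+r)$,
\[
Q(u,v,w)=\frac{x-2-r}{2(2+r)}\,u^2+O(1+|u|)\ge\gamma u^2-O(1).
\]
Restricting $b$ to the integers loses $O(1)$.

(c) We have $c(k)\ge0$, so $a(k)>0$. The condition $d(k)>0$ gives $k<(x-2)n/(x^2-2)<n/(x+1)$. Also $b(k)\ge(n-k)/D>0$. By~\eqref{eq:slope} and~\eqref{eq:ids}, $n-a(k)>b(k)+r\ell(k)=(n-k)/x>k$.
\end{proof}

\section{Proofs of Theorems~\ref{thm:upper} and~\ref{thm:lower}}

We first analyze the adversary. We then compute the minimax payoff for each $r$, and finally choose $r$.

\subsection{The adversary}

The adversary chooses the length of each job after seeing the action applied to it. Since strategies are deterministic, this defines a fixed input for each strategy. The adversary has parameters $r$, $d^\circ$ and $\theta$. Let $a$ and $b$ count the tests and the untested executions so far. The conditions below are checked before each action.

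\begin{itemize}
\item \emph{Stage 1.} While $a+\theta b<d^\circ$, every job is long. Let $d$ and $k$ be the values of $a$ and $b$ at the end of this stage.
\item \emph{Stage 2.} While $\Delta:=n-a-2b-1-r(d+b+1)$ is positive, tested jobs are short and untested jobs are long.
\item \emph{Stage 3.} All remaining jobs are short.
\end{itemize}

\begin{lemma}\label{lem:adv}
Let $x\ge1$, and suppose that Stage 1 ends with $\Delta>0$. Let $a$ and $b$ be the counts at the end of Stage 2. Then $b$ maximizes $P(k,a;d,\cdot)$ over $\Z$, and the payoff is at least $P(k,a;d,b)$. For a two-phase strategy, the payoff is at least $P(k,a;d,b)+dk$.
\end{lemma}
\begin{proof}
If $\Delta>0$, then $a+b<n$ and a job remains to be handled. A test lowers $\Delta$ by $1$ and an untested execution lowers it by $2+r$. So Stage 2 ends with $-(2+r)<\Delta\le0$. At that moment,
\[
P(k,a;d,b+1)-P(k,a;d,b)=x\Delta\le0,\qquad P(k,a;d,b)-P(k,a;d,b-1)=x(\Delta+2+r)>0.
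\]
By concavity, $b$ is a maximizer.

We now apply~\eqref{eq:decomp}. Each of the $d$ tests of Stage 1 has rank at least $n-k$. For a two-phase strategy, each has rank $n$, which adds $dk$.

Suppose that $z$ long jobs have been completed before the $j$th test of Stage 2, so that $z\ge k$. This test has rank $n-z-(j-1)$, and the tested job lies in $z$ inversions. Together they contribute
\[
n-(j-1)+(x-1)z\ge(n-k)-(j-1)+xk.
\]
Each of the $n-a-b$ jobs of Stage 3 lies in $b$ inversions. Summing these contributions, with $c=a-d$, gives
\[
R\ge a(n-k)-\binom c2+xkc+xb(n-a-b).
\]
The input has $d+b$ long jobs, which proves the lemma.
\end{proof}

\begin{lemma}\label{lem:adv2}
Let $0\le r<x-2$, $\theta=\kappa/D$ and $d^\circ=d(0)+O(1)$. For large $n$, Lemma~\ref{lem:adv} applies, $d=d(k)+O(1)$, and every strategy has payoff at least
\begin{equation}\label{eq:adv}
M+L(k)+\gamma\,(a-a(k))^2-O(1).
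\end{equation}
If $d^\circ=d(0)$, every two-phase strategy has payoff at least $M-O(1)$.
\end{lemma}
\begin{proof}
Throughout Stage 1, including its end, $a+\theta b<d^\circ+\max\{1,\theta\}$. Equivalently, $Da+\kappa b\le(x-2-r)n+O(1)$. We have
\[
(1+r)(x-2-r)<D\qquad\text{and}\qquad(2+r)(x-2-r)<\kappa,
\]
where the second inequality holds because $\kappa-(2+r)(x-2)=x^2-2x+2+r(x-1)^2>0$. Hence $(1+r)a+(2+r)b\le\eta n+O(1)$ for a constant $\eta<1$. For large $n$, Stage 1 therefore ends before the jobs run out, and it ends with $\Delta>0$.

Since $d(k)=d(0)-\theta k$, the stopping rule gives $d=d(k)+O(1)$. Lemmas~\ref{lem:adv} and~\ref{lem:Q}(b) now yield~\eqref{eq:adv}.

If $d^\circ=d(0)$, then $d\ge d(k)$. Using $\alpha+(x-2-r)=rx(x-1)^2$ and $\beta-2\kappa=x^3-2x^2+2+r>0$, we obtain
\[
L(k)+dk\ge\frac{rx(x-1)^2nk+(\beta/2-\kappa)k^2}{D}\ge0.
\]
The last claim follows from the two-phase bound in Lemma~\ref{lem:adv}.
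\end{proof}

\subsection{The minimax payoff}

Define
\[
\varphi_1(r)=\frac{x}{2+r},\qquad
\varphi_2(r)=\frac{(x-1)\bigl(2+r(x+1)\bigr)}{x(1+rx)},\qquad
\varphi_3(r)=\frac{x\bigl(s-rx(x-2)^2\bigr)}{x^3-2+rs}.
\]
For $x>2$, let $r_0=(x-2)/\bigl(x(x-1)^2+1\bigr)$. Then $0<r_0<x-2$, and $\alpha$ has the sign of $r-r_0$. Expanding both sides shows that
\[
(x-1)\bigl(2+r(x+1)\bigr)\beta-\alpha^2=x^2(1+rx)\bigl(s-rx(x-2)^2\bigr),
\]
that is,
\begin{equation}\label{eq:phi}
\varphi_3(r)=\varphi_2(r)-\frac{\alpha^2}{\beta D}.
\end{equation}
For $r\ge0$, let $\varphi(r)=\varphi_1(r)$ if $r\ge x-2$. For $x>2$, let $\varphi(r)=\varphi_2(r)$ if $r_0\le r<x-2$, and $\varphi(r)=\varphi_3(r)$ if $r<r_0$.

\begin{proposition}\label{prop:value}
Fix $r\ge0$. In both models, the least worst-case payoff is $(\varphi(r)-pr)n^2/2+O(n)$. It is attained up to $O(n)$ by $\E^n$ if $r\ge x-2$, and by the word with phase lengths~\eqref{eq:lengths} otherwise. If $r<x-2$, the least worst-case payoff of a two-phase strategy in both models is
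\[
M+O(1)=(\varphi_2(r)-pr)n^2/2+O(n).
\]
\end{proposition}
\begin{proof}
\emph{The case $r\ge x-2$.} Here $\varphi_1(r)\le1$. Let
\[
H(a)=\max_{b\in\mathbb R}P(0,a;0,b)=an-\frac{a(a-1)}2+\frac{\varphi_1(r)}2\Bigl(n-a-\frac r2\Bigr)^2-\frac{rp\,n(n+1)}2.
\]
For large $n$, the maximizer in $H(0)$ lies in $[0,n]$. So the worst-case payoff of $\E^n$ is $H(0)+O(1)=(\varphi_1(r)-pr)n^2/2+O(n)$.

Suppose that $x\le1$. Make the first $b$ jobs long and the others short. Each long job is either tested at rank at least $n-b$ or lies in $n-b$ inversions. Thus every strategy has regret at least $xb(n-b)$ on this input. This is the largest regret of $\E^n$ with $b$ long jobs, so $\E^n$ is exactly optimal for every $n$.

Suppose that $x>1$. Use the adversary with $d^\circ=\theta=0$, so that $d=k=0$. Lemma~\ref{lem:adv} applies for $n>1+r$ and gives a payoff of at least $H(a)-O(1)$. The lower bound follows from
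\begin{equation}\label{eq:H}
H(a)-H(0)\ge(1-\varphi_1(r))\,a\,(n-a/2)\ge0\qquad(0\le a\le n).
\end{equation}

\emph{The case $r<x-2$.} The minimum of $L$ over $k\ge0$ is attained at $k^*=\max\{0,-\alpha\}n/\beta$. By~\eqref{eq:phi},
\[
M+L(k^*)=(\varphi(r)-pr)n^2/2+O(n).
\]
The lower bound follows from~\eqref{eq:adv}.

For the upper bound, note that $d(k^*)>0$. This is clear if $k^*=0$, and otherwise $d(k^*)=(x-1)c(k^*)>0$ by~\eqref{eq:slope}. Let $k=\lfloor k^*\rfloor$ and $a=\lfloor a(k)\rfloor$. Since $d(k)\ge d(k^*)$, Lemma~\ref{lem:Q}(c) shows that the word $\E^k\T^a\E^{n-k-a}$ exists. By~\eqref{eq:expand} and Lemma~\ref{lem:Q}(a), its payoff is at most
\[
M+L(k)+xk/2+O(1)=M+L(k^*)+O(n).
\]
The same argument with $k=0$ shows that the two-phase word with $\lfloor a(0)\rfloor$ tests has payoff at most $M+O(1)$. Lemma~\ref{lem:adv2} gives the matching lower bound for two-phase strategies.
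\end{proof}

\subsection{Completing the proofs}

Each $\varphi_i$ is decreasing on the range where it is used. For $x>2$, we have
\[
\varphi_1(x-2)=\varphi_2(x-2)=1,\qquad \varphi_2(r_0)=\varphi_3(r_0)=\frac{2x-1}{x+1}.
\]
So $\varphi$ is positive, continuous and decreasing, and the equation $pr=\varphi(r)$ has a unique positive root. The root is at least $x-2$ exactly when $p(x-2)\le1$. For $x>2$, it is less than $r_0$ exactly when $p>\varphi(r_0)/r_0=p_0(x)$. The positive root of $pr=\varphi_i(r)$ is $\rho_i$; for $i=3$ this equation reads $psr^2+hr-xs=0$. Hence the root of $pr=\varphi(r)$ is $\rho^*$.

Apply Proposition~\ref{prop:value} with $r=\rho^*$. The execute-test-execute rule satisfies $R\le\rho^*\OPT(\ell)+O(n)$ on every input. Every adaptive strategy satisfies $R\ge\rho^*\OPT(\ell)-O(n)$ on some input. Dividing by $\OPT(\ell)\ge pn^2/2$ proves Theorem~\ref{thm:upper} and the first part of Theorem~\ref{thm:lower}.

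In Regions II and III, the function $\varphi_2$ is decreasing on $[0,\infty)$ and $\rho_2<x-2$. The two-phase part of Proposition~\ref{prop:value} with $r=\rho_2$ gives the claim on $\bar\rho_n^{\na}$ and $\bar\rho_n^{\ad}$. In Region III, \eqref{eq:phi} gives $p\rho_3=\varphi_3(\rho_3)<\varphi_2(\rho_3)$, so $\rho_3<\rho_2$. \qed

\subsection{Proof of Proposition~\ref{prop:convention}}

Only the lower bounds need to be checked. Lemma~\ref{lem:basic} still applies, and the argument for $x\le1$ is unchanged.

For $x>1$, we modify the counters of the adversary. In Stage 1, let $a$ count the tested jobs that are still waiting and let $b$ count all executed jobs. In Stage 2, the counters ignore executions of tested jobs. An action in Stage 1 raises $a+\theta b$ by at most $\max\{1,\theta\}$, so the analysis of the two stopping rules is unchanged.

There are at least $d$ tests in Stage 1, each of rank at least $n-k$. Suppose that a two-phase strategy executes $i$ tested jobs in Stage 1. Then it performs $d+i\le n$ tests in that stage, each of rank at least $n-i$. Their total rank is at least $(d+i)(n-i)=dn+i(n-d-i)\ge dn$, as before.

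If $z\ge k$ long jobs are completed before the $j$th test of Stage 2, the test has rank at least $n-z-(j-1)$, and the tested job lies in at least $z$ inversions. Each job of Stage 3 lies in at least $b$ inversions. Thus Lemmas~\ref{lem:adv} and~\ref{lem:adv2} remain valid, and the rest of the proof applies. \qed

\section{Proof of Theorem~\ref{thm:structure}}

Let $B(\ell)=\rho_n^{\na}\,\OPT(\ell)$, which is a convex function. By Lemma~\ref{lem:word}, a word is optimal if and only if $R_z(d,b)\le B(d+b)$ for all $d$ and $b$. Take an optimal word with the smallest number $a$ of tests, and let $z=(z_1,\dots,z_a)$ describe it. We may assume $a\ge1$. Put $m=n-a$ and $y=z_a$. For $0\le d\le a$ and $0\le b\le m$, define
\[
f(d,b)=\sum_{i=1}^a(n-z_i)-\binom{a-d}2+xb(m-b)+x\sum_{i=d+1}^az_i-B(d+b).
\]
For $b\ge y$, this equals $R_z(d,b)-B(d+b)$, so it is nonpositive.

\begin{lemma}\label{lem:relax}
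$f(d,b)\le0$ for all $0\le d\le a$ and $0\le b\le m$.
\end{lemma}
\begin{proof}
Replace the last $\T$ by $\E$. The new word has $m+1$ untested jobs and is described by $z'=(z_1,\dots,z_{a-1})$. Let $g$ be defined for it as $f$ was for the old word. Then $g(d,b)=R_{z'}(d,b)-B(d+b)$ for $b\ge y$. For $b\le y$ and $d\le a-1$, formula~\eqref{eq:word} gives
\[
R_z(d,b)-R_{z'}(d,b)=n-y-(a-d-1)>0.
\]
So the new word satisfies all constraints with $b\le y$. It is not optimal, because it has fewer tests. Hence $g(d_1,b_1)>0$ for some $d_1$ and some $b_1\ge y+1$. Choose such a pair with $b_1$ smallest. Then $g(d,b_1-1)\le0$ for all $d$.

Suppose that $f(d_0,b_0)>0$ for some pair, and choose one with $b_0$ largest. Then $b_0\le y-1$, and $f(d,b_0+1)\le0$ for all $d$. We obtain a contradiction by finding $d_0'$ and $d_1'$ with
\begin{equation}\label{eq:exchange}
f(d_0',b_0+1)+g(d_1',b_1-1)\ge f(d_0,b_0)+g(d_1,b_1)>0.
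\end{equation}
In passing from $(b_0,b_1)$ to $(b_0+1,b_1-1)$, the term $xb(m-b)$ of $f$ and the term $xb(m+1-b)$ of $g$ change in total by
\[
x(m-2b_0-1)-x(m-2b_1+2)=x\bigl(2(b_1-b_0)-3\bigr)>0.
\]

If $d_0+b_0<d_1+b_1$, take $d_0'=d_0$ and $d_1'=d_1$. The sum of the two values of $B$ does not increase, by convexity. So~\eqref{eq:exchange} holds.

Otherwise $d_0-d_1\ge b_1-b_0\ge2$. Take $d_0'=d_0-1$ and $d_1'=d_1+1$, which both lie in $\{0,\dots,a-1\}$. The arguments of $B$ do not change. The remaining terms change in total by
\[
\bigl(xz_{d_0}-(a-d_0)\bigr)+\bigl((a-2-d_1)-xz_{d_1+1}\bigr)=(d_0-d_1-2)+x(z_{d_0}-z_{d_1+1})\ge0.
\]
So~\eqref{eq:exchange} holds in this case too.
\end{proof}

If two entries of $z$ differ by at least two, move one unit from the larger to the smaller and sort the entries again. This preserves their sum and does not increase the sum of the $c$ largest entries, for any $c$. Repeating the step leads to a sequence $\bar z$ whose entries lie in $\{0,\dots,m\}$ and differ by at most one. By~\eqref{eq:word}, the bound $\min\{\bar z_i,b\}\le\bar z_i$, and Lemma~\ref{lem:relax},
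\[
R_{\bar z}(d,b)-B(d+b)\le f(d,b)\le0\qquad\text{for all }d,b.
\]
The word described by $\bar z$ is therefore optimal, and it has the stated form. There are $O(n^3)$ words of this form. For each of them, \eqref{eq:word} can be evaluated in constant time at each of the $O(n^2)$ pairs $(d,b)$. \qed

\section{Proof of Theorem~\ref{thm:exact}}

In this section $r$ depends on $n$ and converges to $\rho^*$, so the constants in our estimates remain uniform.

\subsection{The interior of Region I}

For $x\le1$, we showed in the proof of Proposition~\ref{prop:value} that $\E^n$ is optimal. Let $x>1$ and $p(x-2)<1$, and let $r$ be the relative regret of $\E^n$. By Theorems~\ref{thm:upper} and~\ref{thm:lower}, $r\to\rho_1>x-2$. So $1-\varphi_1(r)$ is bounded below by a positive constant for large $n$. By the choice of $r$,
\[
H(0)\ge\max_{b\in\Z}P(0,0;0,b)\ge0.
\]
Run the adversary with $d^\circ=\theta=0$ against any adaptive strategy. If $a=0$ at the end of Stage 2, the payoff is nonnegative by Lemma~\ref{lem:adv}. If $a\ge1$, then by~\eqref{eq:H} the payoff is at least $(1-\varphi_1(r))n/2-O(1)>0$. Hence $\E^n$ is optimal in both models for large $n$.

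\subsection{The interior of Region II: adaptive strategies}

Here $r_0<\rho^*<x-2$. Let $r=\bar\rho_n^{\ad}$, which tends to $\rho^*$ by Theorem~\ref{thm:lower}. For large $n$, the number $\alpha$ is bounded below by a positive constant, and $c(0)$, $d(0)$, $b(0)$ and $n-a(0)$ are all $\Omega(n)$. An optimal two-phase strategy has nonpositive payoff, so Lemma~\ref{lem:adv2} gives $M\le O(1)$. We show that every adaptive strategy has nonnegative payoff on some input.

Suppose that the first $a$ jobs are tested and the others are not. The \emph{stopping value} of a sequence of $a$ test outcomes is the maximum payoff over the lengths of the other jobs. Let the sequence contain $d$ long jobs, and let $I$ be the number of its pairs in which a short job precedes a long one. The ranks of the tests add up to $an-\binom{a-d}2-I$. So the stopping value equals
\begin{equation}\label{eq:stop}
\max_{b\in\{0,\dots,n-a\}}P(0,a;d,b)-I.
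\end{equation}
There is a sequence $\sigma$ of $n$ outcomes all of whose prefixes have nonnegative stopping value. Otherwise, testing until the stopping value is negative would be a two-phase strategy with relative regret less than $r$.

Let $a_-=\lfloor a(0)-n^{1/4}\rfloor$ and $a_+=\lceil a(0)+n^{1/4}\rceil$. Let $d^\circ$ be the number of long jobs in the prefix of $\sigma$ of length $a_+$. For this prefix, \eqref{eq:stop}, \eqref{eq:expand} and Lemma~\ref{lem:Q}(a) give
\[
0\le O(\sqrt n)-\gamma\,(d^\circ-d(0))^2-I.
\]
Thus $I=O(\sqrt n)$ and $d^\circ=d(0)+O(n^{1/4})$. The first $a_-$ outcomes include at least $a_--d^\circ=c(0)-O(n^{1/4})=\Omega(n)$ short jobs. A long job in one of the positions $a_-+1,\dots,a_+$ would force $I=\Omega(n)$, so there is none. Every prefix with length in $[a_-,a_+]$ therefore contains exactly $d^\circ$ long jobs. By~\eqref{eq:stop},
\begin{equation}\label{eq:window}
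\max_{b\in\Z}P(0,a;d^\circ,b)\ge0
\end{equation}
for all integers $a\in[a_-,a_+]$.

Take $a=\lfloor a(0)\rfloor$ in~\eqref{eq:window} and use Lemma~\ref{lem:Q}(a) again. This gives $0\le M+O(1)-\gamma\,(d^\circ-d(0))^2$. Since $M\le O(1)$, we conclude that $|M|=O(1)$ and $d^\circ=d(0)+O(1)$. For $a\notin[a_-,a_+]$, Lemma~\ref{lem:Q}(b) now bounds the left side of~\eqref{eq:window} below by $\gamma\sqrt n-O(1)$. So~\eqref{eq:window} holds for every integer $a$ when $n$ is large.

Run the adversary of Lemma~\ref{lem:adv2} with this integer $d^\circ$ against any adaptive strategy. If $k=0$, then $d=d^\circ$, and the payoff is nonnegative by Lemma~\ref{lem:adv} and~\eqref{eq:window}. If $k\ge1$, then by~\eqref{eq:adv} the payoff is at least $\alpha n/D-O(1)>0$. Hence $\rho_n^{\ad}\ge r=\bar\rho_n^{\ad}$.

\subsection{The interior of Region II: nonadaptive strategies}

Let $r=\rho_n^{\na}$, which tends to $\rho^*$. As above, $\alpha$ is bounded below by a positive constant. Every word has nonnegative payoff on some input, and the two-phase word with $\lfloor a(0)\rfloor$ tests has payoff at most $M+O(1)$. Thus $M\ge-O(1)$.

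Take an optimal word of the form in Theorem~\ref{thm:structure}, and run the adversary of Lemma~\ref{lem:adv2} with $d^\circ=d(0)$. The payoff is nonpositive. For large $n$, \eqref{eq:adv} therefore forces
\[
k=0,\qquad a=a(0)+O(1),\qquad |M|=O(1).
\]
In particular, the word begins with $\T$. If it is not two-phase, it equals $\T^{a_1}\E\,\T^{a_2}\E^{k'}$ with $a_1,a_2\ge1$.

The count $b$ at the end of Stage 2 maximizes $P(0,a;d,\cdot)$. Since $u$ and $v$ in~\eqref{eq:expand} are $O(1)$, we have $b=b(0)+O(1)\ge2$. So the second $\E$, and with it every test, occurs by the end of Stage 2. This shows that $a_1+a_2=a=a(0)+O(1)$.

We claim that $\T^a\E^{n-a}$ is also optimal. If not, then $P(0,a;d',b')>0$ for some integers $0\le d'\le a$ and $0\le b'\le n-a$. By Lemma~\ref{lem:Q}(a), $d'=d(0)+O(1)$ and $b'=b(0)+O(1)\ge1$. Put $c'=a-d'$. By~\eqref{eq:slope},
\[
xc'-a=(x-1)c'-d'=\alpha n/D+O(1)>0.
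\]
By Lemma~\ref{lem:word}, the word $\T^{a_1}\E\,\T^{a_2}\E^{k'}$ has, on some input, the payoff
\[
P(0,a;d',b')-a_2+x\min\{c',a_2\}.
\]
This is positive, because $xc'>a\ge a_2$ and $x>1$. That contradicts the optimality of the word. Hence $\rho_n^{\na}=\bar\rho_n^{\na}$. \qed

\end{document}
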